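# A Sampled Two-Level Method with Near-Optimal Subproblem Complexity for Security-Constrained AC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many subproblems a decomposition method must solve to reach an $\epsilon$-stationary point of the two-stage security-constrained AC optimal power flow (SC-ACOPF) model with $K$ contingencies. The guarantee of Gholami, Sun, Zhang and Sun for their two-level ADMM amounts to $O(K^2\epsilon^{-4})$ solves. We give a randomized method that needs $\tilde O(K\epsilon^{-2}+\epsilon^{-4})$ solves in expectation, where only powers of $\log K$ are hidden. The leading term therefore has no polynomial dependence on $K$, although the output is certified for every contingency. Both stages may have arbitrary closed feasible sets, and no constraint qualification is used. The method solves contingency subproblems globally. With local solvers only, a deterministic variant needs $\tilde O(K\epsilon^{-4})$ solves, under weaker hypotheses than the earlier theorem. We prove that both bounds are optimal, up to logarithmic factors, among randomized methods that access the problem through such solvers.

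## 1 Introduction

This paper concerns the cost of decomposing SC-ACOPF by contingency. Industrial instances have tens of thousands of contingencies, and each contingency subproblem is a nonconvex program as large as the base case. The number of subproblem solves, and its growth with $K$, is thus the natural measure of work. We first review what is known about this quantity and then describe our results.

### 1.1 Literature Review

The closest work is Gholami et al. (2022), who extend the two-level alternating direction method of multipliers (ADMM) of Sun and Sun (2019) to nonconvex constraints in both stages. Their main result (Theorem 4 there) gives $O(K\Delta^2\epsilon^{-4})$ iterations, where $\Delta$ bounds the initial gap. Each iteration solves $K+1$ subproblems. In their experiments only a ranked subset of contingencies is kept, and the guarantee does not extend to the others. Ranking and screening are also used by Petra and Aravena (2021).

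Better exponents are known under additional regularity. Sun and Sun (2021) obtain $O(\epsilon^{-3})$ and $O(\epsilon^{-2})$ iterations under extra conditions on the constraints. Pan (2026) obtains $O(\epsilon^{-3})$ for a weak KKT criterion with smooth inequality constraints and a strictly feasible start. These methods update every block in every iteration.

Splitting methods that sample blocks, such as those of Hajinezhad et al. (2016) and Tran-Dinh et al. (2021), assume smooth sampled components. For averages of $K$ smooth functions, variance reduction needs $O(K+\sqrt K\epsilon^{-2})$ gradients (Fang et al., 2018; Li et al., 2021), and this is optimal (Peng et al., 2026). These results do not apply here, because the solution of a contingency subproblem can jump when the base case moves. Even in the absence of jumps, a penalty of order $\epsilon^{-2}$ would turn their bound into $\sqrt K\epsilon^{-4}$.

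Several of our ingredients come from earlier work. Freezing exponential sampling weights inside a small ball is due to Carmon et al. (2021), in a convex setting. Nested reference points are due to Zhou et al. (2020), and randomly timed refreshes appear in Li et al. (2021). Our accumulated proximal terms resemble the recursive regularization of Allen-Zhu (2018). One of our lower bounds adapts the chain of Carmon et al. (2020) and assigns its links to random blocks, as in Woodworth and Srebro (2016) and Carmon et al. (2021).

### 1.2 Contributions

The table counts the solves needed to bring the total dual residual, and each consensus residual, below $\epsilon$.

| | Contingency solver | Subproblem solves |
|---|---|---|
| Gholami et al. (2022) | local, with sufficient descent | $O(K^2\Delta^2\epsilon^{-4})$ |
| Theorems 4 and 6(a) | global | $\tilde\Theta(K\Delta\epsilon^{-2}+\Delta^2\epsilon^{-4})$ |
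| Theorems 5 and 6(b) | local, with simple descent | $\tilde\Theta(K\Delta^2\epsilon^{-4})$ |

- We develop a form of variance reduction that requires no continuity of subproblem solutions. It gives our main result, Theorem 4.
- We show that the hypotheses of the earlier theorem can be weakened while its bound is improved by a factor $K/\log^2K$.
- We prove matching lower bounds. They show that the exponent 4 cannot be lowered in this model, and that Theorem 4 cannot hold for local solvers.

Section 2 states the model and Section 3 outlines the approach. Section 4 introduces the penalty, and Section 5 presents the sampled method and its convergence. Section 6 treats local solvers, Section 7 gives the lower bounds, and Section 8 concludes. Proofs are in Appendix A.

## 2 The Two-Stage SC-ACOPF Model

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. We use the distributed formulation of Gholami et al. (2022):

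$$
\min\ f_0(x_0)+\sum_{k\in\mathcal K}f_k(x_k)\quad\text{s.t.}\quad x_0\in X_0,\qquad (x_k,u_k)\in X_k,\quad x_0=u_k\quad(k\in\mathcal K).\tag{2.1}
$$

Here $x_0$ is the base case, $x_k$ is the state after contingency $k$, and $u_k$ is a local copy of $x_0$. We assume only that the sets are closed and that the costs are locally Lipschitz and nonnegative on them. In SC-ACOPF this holds after subtracting the least generation cost from $f_0$.

A *point* $\xi=(x_0,\{x_k,u_k\})$ satisfies all constraints except possibly $x_0=u_k$. Given multipliers $y_k$, its residuals are

$$
d_0\in\partial f_0(x_0)+\sum_ky_k+\mathcal N_{X_0}(x_0),\qquad d_k\in\partial f_k(x_k)\times\{-y_k\}+\mathcal N_{X_k}(x_k,u_k),\qquad r_k=x_0-u_k.
$$

Subdifferentials and normal cones are the general (limiting) ones of Rockafellar and Wets (1998).

**Definition 1.** A point is *$(\eta,\delta)$-stationary* if it has multipliers and residuals with $\sum_{k=0}^K\|d_k\|\le\eta$ and $\max_k\|r_k\|\le\delta$.

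Gholami et al. call a point $\epsilon$-stationary if each residual separately has norm at most $\epsilon$. Every $(\epsilon,\epsilon)$-stationary point has this property. Put

$$\Lambda=\ln(6K)+2,\qquad a=\delta/\Lambda.$$

**Assumption 1.** We are given a number $\Delta\ge\eta\delta$ and a starting point with objective value at most $\Delta$ and $\max_k\|r_k\|\le a$.

Any feasible point will do. The assumption also follows from the uniform bound on initial augmented Lagrangian values in Gholami et al. (2022). Indeed, their lower estimate of that function shows that the $r$-th starting point satisfies $f_0+\sum_k f_k+\frac{\beta_r}4\sum_k\|r_k\|^2\le\delta_L$, where $\delta_L$ is their gap constant and $\beta_r\to\infty$.

All our bounds are expressed through

$$N=\frac{\Delta}{\eta\delta}\ge1 .$$

One *solve* is a call to a solver for one of the ADMM subproblems

$$
\min_{x\in X_0}f_0(x)+\frac\alpha2\|x-c\|^2,\qquad\min_{(x_k,u)\in X_k}f_k(x_k)+\frac\alpha2\|u-c\|^2,\tag{2.2}
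$$

with $c$ and $\alpha>0$ chosen by the method. Linear terms can be absorbed into $c$. Solvers are deterministic and report the cost of their answer. We distinguish two kinds.

- A *descent solver* receives a warm start, which is the initial point of that block or an earlier answer. It returns a stationary point of (2.2) whose objective value is no larger. Stationarity means $0\in\partial f_0(x)+\alpha(x-c)+\mathcal N_{X_0}(x)$ for the base case, and $d_k=0$ with $y_k=\alpha(c-u)$ for a contingency.
- An *exact solver* returns a global minimizer that depends only on $(c,\alpha)$.

An exact solver is a descent solver (Rockafellar and Wets, 1998, Theorem 8.15). The algorithm of Gholami et al. is written with exact minimization. Their analysis assumes descent in both stages and an additional quadratic decrease in every contingency update.

## 3 Overall Algorithmic Structure

The outer level keeps a snapshot of all blocks and penalizes the consensus residuals exponentially. This controls the worst residual at a price logarithmic in $K$. Near the snapshot, the penalty is replaced by a quadratic upper model.

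The inner level moves the base case within a small ball and estimates $\sum_ky_k$ by sampling. A sampled multiplier may jump, so its variance cannot be bounded by the length of the base step. We instead add proximal terms that tie each residual $r_k$ to its earlier values. These terms have two useful properties:

- They depend only on $r_k$, so they change the multipliers but introduce no stationarity error.
- They are discarded at random times. The objective then falls by an amount proportional to the second moment of the sampled quantity.

Thus large variance always comes with large progress.

## 4 Exponential Penalization of the Consensus Constraints

Define

$$
\psi(r)=\frac\Delta K\cosh\frac{\|r\|}a,\qquad P(\xi)=f_0(x_0)+\sum_k\big(f_k(x_k)+\psi(r_k)\big),\qquad\rho=\frac{1600\Delta}{a^2}.
$$

Every point has $P\ge\Delta$. A *snapshot* is a point $\tilde\xi$ with $P(\tilde\xi)\le3\Delta$. The starting point is one. For a snapshot, set

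$$
s_k=f_k(\tilde x_k)+\psi(\tilde r_k),\qquad\lambda_k=\nabla\psi(\tilde r_k),\qquad\beta_k=\frac{50s_k}{a^2},\qquad B=\sum_k\beta_k,\qquad p_k=\frac{\beta_k}B,\tag{4.1}
$$

$$
q_k^0(r)=\psi(\tilde r_k)+\langle\lambda_k,r-\tilde r_k\rangle+\frac{\beta_k}2\|r-\tilde r_k\|^2 .
$$

The number $s_k$ measures the severity of contingency $k$. It determines both the penalty $\beta_k$ and the sampling probability $p_k$.

**Proposition 1.** *At every snapshot, $\|\tilde r_k\|\le a\ln(6K)$, $\|\lambda_k\|\le\psi(\tilde r_k)/a$, $B\le\rho/8$, and $q_k^0\ge0$. Moreover, for $\|h\|\le a$,*

$$
\psi(\tilde r_k+h)\le\psi(\tilde r_k)+\langle\lambda_k,h\rangle+\frac{\beta_k}8\|h\|^2\le q_k^0(\tilde r_k+h).\tag{4.2}
$$

See Section A.1 for the proof.

## 5 Sampled Distributed Optimization for SC-ACOPF

In this section the contingencies have exact solvers and the base case has a descent solver.

### 5.1 Nested Reformulation

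Fix a snapshot. Let $L=\lceil\log_2K\rceil$ and $\mu=1/(3L)$. Given base points $c^0,\dots,c^L$, called *centers*, define for $j=0,\dots,L$

$$
\begin{aligned}
(x_k^j,u_k^j)&=\text{the solver's minimizer of }f_k(x_k)+q_k^j(c^j-u)\text{ over }X_k,\\
r_k^j&=c^j-u_k^j,\qquad y_k^j=\nabla q_k^j(r_k^j),\\
q_k^{j+1}(r)&=q_k^j(r)+\frac{\mu\beta_k}2\|r-r_k^j\|^2 .
\end{aligned}\tag{5.1}
$$

The Hessian of $q_k^j$ is $(1+j\mu)\beta_kI$, so each minimization is of the form (2.2). These quantities are defined for all $k$ but are computed only on demand. Obtaining layers $0,\dots,j$ for one contingency takes $j+1$ solves. Write

$$
Y^j=\sum_ky_k^j,\qquad\Phi^j(x)=\sum_k\min_{(x_k,u)\in X_k}\big\{f_k(x_k)+q_k^j(x-u)\big\}.
$$

The functions $q_k^j$ and $\Phi^j$ depend only on $c^0,\dots,c^{j-1}$, and $0\le\Phi^0\le\dots\le\Phi^L$. We use three further facts.

- **(F1)** The pair $(x_k^j,u_k^j)$ has $d_k=0$ with multiplier $y_k^j$.
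- **(F2)** Since $\nabla q_k^j(r_k^{j-1})=y_k^{j-1}$, we have $y_k^j-y_k^{j-1}=(1+j\mu)\beta_k(r_k^j-r_k^{j-1})$.
- **(F3)** If $c^j=c^{j-1}$, then $\Phi^j(c^j)=\Phi^{j-1}(c^{j-1})$ and $y_k^j=y_k^{j-1}$. Indeed, the added term is nonnegative and vanishes at the previous minimizer, so it vanishes at every new minimizer.

The responses in (5.1) may jump, but the weights (4.1) keep them in the region where (4.2) holds.

**Proposition 2.** *Let $j\le L$. If $\|c^i-\tilde x_0\|\le a/4$ for all $i\le j$, then $\|r_k^j-\tilde r_k\|\le a$ for every $k$.*

See Section A.2 for the proof.

### 5.2 A Sampled Decomposition Algorithm

Set $\pi_j=2^{j-L}$, $b_j=5L^2/\pi_j$ and $m=\lceil\rho a/(8\eta)\rceil=\lceil200\Lambda N\rceil$.

**Algorithm 1: Inner level, from a snapshot $\tilde\xi$**

Set $x^0=c^0=\dots=c^L=\tilde x_0$. Compute $v^0=Y^0$ and set $v^1=\dots=v^L=0$. For $t=1,2,\dots$:

1. Let $\hat y=\sum_{j=0}^Lv^j$. Obtain $x^t$ by applying the base solver, warm started at $x^{t-1}$, to
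$$\min_{x\in X_0}\ f_0(x)+\langle\hat y,x\rangle+\frac\rho2\|x-x^{t-1}\|^2.$$
2. Store $x^t$, $\hat y$ and the centers. They determine, without any solve being made, the quantities
$$\xi^t=(x^t,\{x_k^L,u_k^L\}),\qquad h_t=x^t-x^{t-1},\qquad e_t=\hat y-Y^L,\qquad d_0^t=-e_t-\rho h_t.$$
3. Draw $J\in\{0,\dots,L\}$ with $\Pr(J\le j)=\pi_j$. Set $c^j=x^t$ for $j\ge J$, and $v^j=0$ for $j>J$.
4. If $J=0$, compute $v^0=Y^0$. Otherwise draw $k_1,\dots,k_{b_J}$ independently from $(p_k)$ and, with the new centers, compute
$$v^J=\frac1{b_J}\sum_{i=1}^{b_J}\frac{y_{k_i}^J-y_{k_i}^{J-1}}{p_{k_i}}.$$
5. If $t=m$ or $\|x^t-x^0\|>a/8$, stop and set $\tau=t$.

By (F1) and stationarity in step 1, the point $\xi^t$ with multipliers $y_k^L$ has base residual $d_0^t$, and $d_k=0$ for all $k\in\mathcal K$.

**Algorithm 2: Sampled two-level method**

Let $\tilde\xi$ be the starting point, and repeat:

1. Run Algorithm 1 from $\tilde\xi$.
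2. If $\|x^\tau-x^0\|\le a/8$, draw $t$ uniformly from $\{1,\dots,m\}$ and compute $\xi^t$ and $d_0^t$. If $\|d_0^t\|\le\eta$, return $\xi^t$.
3. Form the point $\xi'$ from $x^\tau$ and the minimizers defining $\Phi^0(x^\tau)$. If $P(\xi')<P(\tilde\xi)$, replace $\tilde\xi$ by $\xi'$.

### 5.3 Convergence of the Sampled Two-Level Method

We begin with the inner level. Define $D_t=\frac\rho4\|h_t\|^2+\frac1\rho\|e_t\|^2$. By the Cauchy–Schwarz inequality,

$$\|d_0^t\|^2\le5\rho D_t.\tag{5.2}$$

**Theorem 3.** *From any snapshot, Algorithm 1 makes $O(K+mL^4)$ solves in expectation, and*

$$
\mathbb E\Big[f_0(x^\tau)+\Phi^0(x^\tau)+\sum_{t=1}^\tau D_t\Big]\le P(\tilde\xi).
$$

The proof is in Section A.3. Our main result bounds the work of the whole method.

**Theorem 4.** *Suppose that Assumption 1 holds, the base case has a descent solver, and the contingencies have exact solvers. Then Algorithm 2 terminates almost surely, and its output is always $(\eta,\delta)$-stationary. In expectation it performs at most $1+256\Lambda N$ outer iterations, $O(\Lambda^2N^2)$ base solves, and*

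$$
O\big(\Lambda^2KN+\Lambda^6N^2\big)=\tilde O\Big(\frac{K\Delta}{\eta\delta}+\frac{\Delta^2}{\eta^2\delta^2}\Big)
$$

*solves in total. The constants are absolute.*

The proof is in Section A.4. There is no conflict with the $\sqrt K$ lower bound for smooth finite sums. That bound concerns a fixed sum, whereas Algorithm 1 keeps changing the penalty, and a stationary point for any of these penalties is acceptable.

## 6 Solution Strategy with Local Solvers

With descent solvers only, we keep the weights (4.1) and update all blocks.

**Algorithm 3: Deterministic variant**

Let $\tilde\xi$ be the starting point, and repeat:

1. In parallel, and warm started at $\tilde\xi$, apply the solvers to
$$\min_{x\in X_0}f_0(x)+\Big\langle\sum_k\lambda_k,x\Big\rangle+\frac\rho2\|x-\tilde x_0\|^2,\qquad\min_{(x_k,u)\in X_k}f_k(x_k)-\langle\lambda_k,u\rangle+\frac{\beta_k}2\|u-\tilde u_k\|^2 .$$
2. Call the result $\xi$. Put $h_0=x_0-\tilde x_0$, $h_k=u_k-\tilde u_k$ and $d_0=-\rho h_0-\sum_k\beta_kh_k$.
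3. If $\|d_0\|\le\eta$, return $\xi$. Otherwise replace $\tilde\xi$ by $\xi$ and recompute (4.1).

**Theorem 5.** *Under Assumption 1, with descent solvers for all blocks, Algorithm 3 returns an $(\eta,\delta)$-stationary point within $O(\Lambda^2N^2)$ iterations, hence $O(\Lambda^2KN^2)$ solves.*

The proof is in Section A.5.

The table in Section 1.2 takes $\eta=\delta=\epsilon$. This is the fair comparison, since the proof of Gholami et al. also controls the sum of the dual residuals. Their stated criterion can be met more cheaply. Our outputs have $d_k=0$ for $k\in\mathcal K$, so replacing each $y_k$ by $y_k-d_0/(K+1)$ gives all dual residuals the norm $\|d_0\|/(K+1)$. We may therefore take $\eta=(K+1)\epsilon$ and $\delta=\epsilon$, enlarging $\Delta$ to $\eta\delta$ if necessary. Theorems 4 and 5 then give, respectively,

$$
\tilde O\Big(K+\frac\Delta{\epsilon^2}+\frac{\Delta^2}{K^2\epsilon^4}\Big)\qquad\text{and}\qquad\tilde O\Big(K+\frac{\Delta^2}{K\epsilon^4}\Big)\quad\text{solves.}\tag{6.1}
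$$

## 7 Lower Bounds

A *decomposition method* knows $K,\eta,\delta,\Delta$, the dimensions, and the starting point with its costs. It learns everything else through solves of (2.2). It may be randomized and adaptive, and its output need not be an earlier answer.

**Theorem 6.** *There are absolute constants $c_0,N_0>0$ with the following property. Let $K\ge2$ and $N\ge N_0$, and consider a decomposition method that makes at most $Q$ solves. In each case below, there is an instance of (2.1), with a feasible start of objective value at most $\Delta$, on which the output fails to be $(\eta,\delta)$-stationary with probability at least $1/2$.*

*(a) $Q\le c_0(KN+N^2)$, and the instance is equipped with exact solvers.*

*(b) $Q\le c_0KN^2$, and the instance is equipped with descent solvers. Each contingency solve can moreover be required to decrease its objective by at least $\frac\alpha4\|u^{\rm new}-u^{\rm old}\|^2$.*

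The proof is in Sections A.6 and A.7. By Markov's inequality, the same orders bound the expected work of any method that is always correct. Every $\epsilon$-stationary point in the sense of Gholami et al. is $((K+1)\epsilon,\epsilon)$-stationary. Hence (6.1) is also optimal up to logarithms when $\Delta\ge N_0(K+1)\epsilon^2$.

## 8 Conclusion

We have determined, up to powers of $\log K$, the number of subproblem solves needed for model (2.1). It is $KN+N^2$ with global contingency solvers and $KN^2$ with local ones. In the first case, sampling by severity certifies all contingencies while using only polylogarithmically many solves, on average, in an inner iteration.

The lower bounds concern the abstract model and leave room for methods that exploit the power flow equations. Global contingency solves can be expensive, our constants and logarithmic powers are not optimized, and we have not tested the methods numerically.

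## A Proofs

### A.1 Proof of Proposition 1

From $\psi(\tilde r_k)\le3\Delta$ we get $e^{\|\tilde r_k\|/a}\le6K$. From $\sum_ks_k\le3\Delta$ we get $B\le150\Delta/a^2\le\rho/8$. The bound on $\lambda_k$ follows from $\sinh\le\cosh$, and it gives

$$\min q_k^0=\psi(\tilde r_k)-\frac{\|\lambda_k\|^2}{2\beta_k}\ge\frac{99}{100}\psi(\tilde r_k).$$

The function $\psi$ is smooth. With $t=\|r\|/a$, the eigenvalues of its Hessian are $\Delta/(Ka^2)$ times $\cosh t$ or $(\sinh t)/t$. Hence $\nabla^2\psi(r)\preceq a^{-2}\psi(r)I$. For $\|h\|\le a$ we also have $\psi(\tilde r_k+h)\le e\,\psi(\tilde r_k)\le3s_k$. So the Hessian is at most $3s_k/a^2\le\beta_k/4$ on this ball, and Taylor's theorem gives (4.2). ∎

### A.2 Proof of Proposition 2

We use induction on $j$. Up to an additive constant, $q_k^j(r)$ equals $\frac12(1+j\mu)\beta_k\|r-\tilde r_k-w\|^2$, where

$$
w=\frac1{1+j\mu}\Big(-\frac{\lambda_k}{\beta_k}+\mu\sum_{i<j}(r_k^i-\tilde r_k)\Big).
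$$

Proposition 1, the induction hypothesis and $j\mu\le1/3$ give $\|w\|\le a/50+a/4=0.27a$.

Compare the minimizer in (5.1) with $(\tilde x_k,\tilde u_k)$. Since $f_k\ge0$ and $f_k(\tilde x_k)\le s_k$,

$$
\|r_k^j-\tilde r_k-w\|^2\le\|c^j-\tilde x_0-w\|^2+\frac{2s_k}{\beta_k}.
$$

As $2s_k/\beta_k=a^2/25$, we conclude that $\|r_k^j-\tilde r_k\|\le2\|w\|+a/4+a/5\le a$. ∎

### A.3 Proof of Theorem 3

Between iterations, $c^L$ is the current base iterate $x$, and $v^0=Y^0$. Define the layer errors $e^j=v^j-(Y^j-Y^{j-1})$ for $1\le j\le L$. Their sum is $e=\hat y-Y^L$. We use the potential

$$
W=f_0(x)+\Phi^L(x)+\frac{3L}\rho\sum_{j=1}^L\frac{\|e^j\|^2}{\pi_j}.
$$

Fix an iteration and condition on the past. This fixes the new iterate $x^+=x+h$. A subscript $+$ marks values after the iteration, and all other quantities refer to the old centers.

**1. Descent in the base step.** The descent property gives

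$$f_0(x^+)\le f_0(x)-\langle\hat y,h\rangle-\frac\rho2\|h\|^2.$$

Using $(x_k^L,u_k^L)$ as trial points in $\Phi^L(x^+)$ gives

$$\Phi^L(x^+)\le\Phi^L(x)+\langle Y^L,h\rangle+B\|h\|^2.$$

Add these inequalities, and use $B\le\rho/8$ and $-\langle e,h\rangle\le\frac\rho8\|h\|^2+\frac2\rho\|e\|^2$. We obtain

$$
f_0(x^+)+\Phi^L(x^+)\le f_0(x)+\Phi^L(x)-\frac\rho4\|h\|^2+\frac2\rho\|e\|^2.\tag{A.1}
$$

**2. Gain from discarding proximal terms.** For $1\le j\le L$, let $\bar r_k^j$ be the residual $x^+-u$ at the solver's minimizer of $f_k(x_k)+q_k^j(x^+-u)$. Put

$$V_j=\sum_k\beta_k\|\bar r_k^j-r_k^{j-1}\|^2.$$

Using these minimizers as trial points in $\Phi^{j-1}(x^+)$ gives $\Phi^{j-1}(x^+)\le\Phi^j(x^+)-\frac\mu2V_j$.

Step 3 of the algorithm leaves $q_k^J$ unchanged. By (F3),

$$\Phi_+^L(x^+)=\Phi^J(x^+)\le\Phi^L(x^+)-\frac\mu2\sum_{j>J}V_j.$$

Since $\Pr(J<j)=\pi_j/2$,

$$
\mathbb E\,\Phi_+^L(x^+)\le\Phi^L(x^+)-\frac1{12L}\sum_{j=1}^L\pi_jV_j.\tag{A.2}
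$$

**3. Sampling errors.** Fix $j\ge1$. If $J>j$, which has probability $1-\pi_j$, then $e_+^j=e^j$. If $J<j$, then $e_+^j=0$ by (F3).

If $J=j$, which has probability $\pi_j/2$, the new residuals of layer $j$ are $\bar r_k^j$. Then $v_+^j$ is a mean of $b_j$ independent unbiased estimates of $Y_+^j-Y^{j-1}$. By (F2),

$$
\mathbb E\big[\|e_+^j\|^2\mid J=j\big]\le\frac1{b_j}\sum_k\frac{(1+j\mu)^2\beta_k^2\|\bar r_k^j-r_k^{j-1}\|^2}{p_k}\le\frac{2BV_j}{b_j}.
$$

Combining the three cases,

$$\frac{\mathbb E\|e_+^j\|^2-\|e^j\|^2}{\pi_j}\le-\|e^j\|^2+\frac{BV_j}{b_j}.$$

Now use $\|e\|^2\le L\sum_j\|e^j\|^2$, $B\le\rho/8$ and $b_j=5L^2/\pi_j$. The expected change in the last term of $W$ is at most

$$
-\frac3\rho\|e\|^2+\frac3{40L}\sum_{j=1}^L\pi_jV_j.\tag{A.3}
$$

**4. Monotonicity of the potential.** Add (A.1)–(A.3). Since $3/40<1/12$,

$$\mathbb E\,W_+\le W-\frac\rho4\|h\|^2-\frac1\rho\|e\|^2.$$

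Thus $W_t+\sum_{i\le t}D_i$ is a supermartingale. It is integrable because a run has finitely many possible outcomes.

Initially all errors vanish, and (F3) gives $W_0=f_0(\tilde x_0)+\Phi^0(\tilde x_0)\le P(\tilde\xi)$. At the end, $W_\tau\ge f_0(x^\tau)+\Phi^0(x^\tau)$. Optional stopping at $\tau\le m$ proves the inequality.

**5. Number of solves.** Initialization takes $K$ solves. The expected number in one iteration is at most

$$1+\pi_0K+\sum_{j=1}^L\frac{\pi_j}2b_j(j+1)=O(L^4).\qquad∎$$

### A.4 Proof of Theorem 4

The value $P(\tilde\xi)$ never increases, so $\tilde\xi$ is always a snapshot.

**1. Correctness of the output.** The test is made only if all inner iterates, and hence all centers, lie within $a/8$ of $\tilde x_0$. By Propositions 1 and 2, the tested point satisfies

$$\|x^t-u_k^L\|\le\|h_t\|+\|r_k^L\|\le\frac a4+a+a\ln(6K)\le\delta.$$

Its only nonzero dual residual is $d_0^t$, which is checked directly.

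**2. Decrease in one outer iteration.** Condition on $\tilde\xi$ and put $S=\sum_{t\le\tau}D_t$. Define $P^+=\min\{P(\tilde\xi),P(\xi')\}$, even if the method returns before forming $\xi'$. We claim that

$$P^+\le f_0(x^\tau)+\Phi^0(x^\tau)+S/2.\tag{A.4}$$

If $\|x^\tau-\tilde x_0\|\le a/4$, then Proposition 2 with $j=0$ and (4.2) give $P(\xi')\le f_0(x^\tau)+\Phi^0(x^\tau)$.

Otherwise $\|h_\tau\|>a/8$. Then $S/2\ge\rho a^2/512>3\Delta\ge P^+$, and (A.4) follows because $f_0$ and $\Phi^0$ are nonnegative.

Combining (A.4) with Theorem 3 yields

$$\mathbb E\,[P(\tilde\xi)-P^+]\ge\tfrac12\mathbb E\,S.\tag{A.5}$$

**3. Probability of continuing.** Let $\gamma=\eta a/64$, and note that $\rho a/(8\eta)\le m\le\rho a/(4\eta)$. If the inner run leaves the ball, then

$$S\ge\frac\rho4\cdot\frac{\|x^\tau-x^0\|^2}m\ge\gamma.$$

If it stays in the ball, then by (5.2) the fraction of indices $t$ with $\|d_0^t\|>\eta$ is at most $5\rho S/(m\eta^2)\le S/\gamma$.

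In both cases, given the inner run, the probability of not returning is at most $S/\gamma$. By (A.5),

$$\Pr(\text{no return}\mid\tilde\xi)\le\frac2\gamma\,\mathbb E\,[P(\tilde\xi)-P^+\mid\tilde\xi].$$

**4. Total complexity.** Since $\Delta\le P\le3\Delta$ at snapshots, the decreases $P(\tilde\xi)-P^+$ sum to at most $2\Delta$. The expected number of outer iterations without a return is therefore at most $4\Delta/\gamma=256\Lambda N$. In particular, the method terminates almost surely.

One outer iteration makes at most $m$ base solves. Its steps 2 and 3 make at most $K(L+2)$ solves, so its conditional expected cost is $O(KL+mL^4)$. Multiplying by the expected number of outer iterations, and using $L=O(\Lambda)$ and $m=O(\Lambda N)$, completes the proof. ∎

### A.5 Proof of Theorem 5

With $y_k=\lambda_k-\beta_kh_k$, the new point has $d_k=0$ for $k\in\mathcal K$, and its base residual is the stated $d_0$.

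Suppose $\tilde\xi$ is a snapshot. With $t=\|h_k\|/a$, the descent property and Proposition 1 give

$$25s_kt^2=\frac{\beta_k}2\|h_k\|^2\le f_k(\tilde x_k)+\psi(\tilde r_k)t\le s_k\max\{1,t\}.$$

Hence $t\le1/5$. In the same way, $t=\|h_0\|/a$ satisfies $800\Delta t^2\le3\Delta\max\{1,t\}$, so again $t\le1/5$. We may therefore apply (4.2) with $h=h_0-h_k$:

$$\psi(r_k)\le\psi(\tilde r_k)+\langle\lambda_k,h_0-h_k\rangle+\frac{\beta_k}4\big(\|h_0\|^2+\|h_k\|^2\big).$$

Add these inequalities to the descent inequalities of all blocks. The linear terms cancel, and $B\le\rho$ gives

$$
P(\xi)\le P(\tilde\xi)-\frac14\Big(\rho\|h_0\|^2+\sum_k\beta_k\|h_k\|^2\Big)\le P(\tilde\xi)-\frac{\|d_0\|^2}{8\rho},
$$

where the last step is the Cauchy–Schwarz inequality.

By induction every iterate is a snapshot, so $\max_k\|r_k\|\le\delta$ throughout. At most $16\rho\Delta/\eta^2=O(\Lambda^2N^2)$ iterations can have $\|d_0\|>\eta$. ∎

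### A.6 Proof of Theorem 6(a)

We construct random instances and then fix one by averaging. Notation introduced in this proof and the next is local.

**1. The chain.** Fix $C^2$ functions on $\mathbb R$ with bounded first and second derivatives, as follows.

- $\theta$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $\varphi$ is nonincreasing with values in $[0,5]$, and $\varphi'\le-1$ on $[-2,2]$.
- $\omega$ is nonincreasing, vanishes on $[-1,\infty)$, and has $\omega'=-1$ on $(-\infty,-2]$.

Let $w_1,\dots,w_T$ be a uniformly random orthonormal system in $\mathbb R^n$, and write $z_i=\langle w_i,z\rangle$. With the convention $\theta(z_0)=1$, define

$$g_i(z)=\omega(z_i)-5\theta(z_i),\qquad\ell_i(z)=\theta(z_{i-1})\varphi(z_i)\ge0,\qquad F=\sum_{i=1}^T(g_i+\ell_i).$$

Each coordinate occurs in at most three terms. Hence there is an absolute $C\ge1$ such that every sum of a subset of these terms has a $C$-Lipschitz gradient and partial derivatives bounded by $C$. We also take $C$ so large that each $g_i+\ell_i$ is $C$-Lipschitz.

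Reading $\varphi(z_{T+1})$ as $0$, we have

$$\partial_iF=\omega'(z_i)-\theta'(z_i)\big(5-\varphi(z_{i+1})\big)+\theta(z_{i-1})\varphi'(z_i).$$

All three terms are nonpositive. If $i$ is the first index with $z_i<2$, then $\theta(z_{i-1})=1$, and so $\partial_iF\le-1$.

**2. Two families of instances.** We first work with tolerances $(1/8,\delta')$. Let $R=16C\sqrt T$ and $A=5T+8C\delta'^2$. The base variable is $(z,s)\in\mathbb R^n\times\mathbb R$, and

$$
X_0=\{\|z\|\le R\}\times\{0,\pm2\delta'\},\qquad f_0(z,s)=\Big(1-\frac{s^2}{4\delta'^2}\Big)\big(A+G(z)\big),\qquad X_k=\{(x_k,u):u=(x_k,0)\}.
$$

- *Family I.* Take $\delta'=1/(8C)$, $G=\sum_ig_i$ and $f_k=\chi\sum_{i:\,o(i)=k}\ell_i$. Here $\chi\ge0$ is a fixed smooth cutoff, equal to $1$ on the ball of radius $R+2$ and to $0$ outside the ball of radius $R+3$. The owners are $o(1)=1$ and, successively, $o(i+1)$ uniform on $\mathcal K\setminus\{o(i)\}$.
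- *Family II.* Take $\delta'=\sqrt T$, $G=F$ and $f_k=0$. The base case owns every $\ell_i$.

Since $G\ge-5T$, all costs are nonnegative on their sets. The origin is feasible, with objective value at most $A+5$, and its costs do not depend on the random data. Each solver returns the lexicographically smallest minimizer.

**3. Every stationary point has $z_T\ge2$.** The consensus tolerance forces $s=0$ and $\|x_k-z\|\le\delta'$. The $z$-part of $y_k$ is within $\sqrt2\|d_k\|$ of $\nabla f_k(x_k)$. Hence

$$\|\Gamma+\nu z\|\le\frac{\sqrt2}8<\frac14,\qquad\text{where }\ \Gamma=\nabla G(z)+\sum_k\nabla f_k(x_k),$$

for some $\nu\ge0$ that vanishes unless $\|z\|=R$.

The vector $\Gamma$ lies in the span of the $w_i$. Its $i$-th coordinate equals $\partial_iF(z)$ in Family II. In Family I it differs from $\partial_iF(z)$ by at most $2C\delta'=1/4$, since only $\ell_i$ and $\ell_{i+1}$ contribute to the difference. Thus $\nu R\le2C\sqrt T$, that is, $\nu\le1/8$.

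If $z_T<2$, take the first $i$ with $z_i<2$. The $i$-th coordinate of $\Gamma+\nu z$ is then at most $-1+\frac14+\frac14$, a contradiction.

**4. Base solves with a small penalty reveal nothing.** Let $\alpha\le3C$. Moving from $s=0$ to the better of $s=\pm2\delta'$ saves at least $8C\delta'^2$ in $f_0$ and adds at most $2\alpha\delta'^2$ to the penalty. So every minimizer has $s\ne0$, and the answer does not depend on $G$.

For $\alpha>3C$, the subproblem restricted to $s=0$ is $2C$-strongly convex. Both statements remain true if terms are deleted from $G$.

**5. A simulated run.** In *stage $j$*, we answer queries using the instance from which all $g_i,\ell_i$ with $i>j$ are deleted. The simulation starts in stage $0$. When the owner of $\ell_{j+1}$ is queried, the stage increases by one before the answer is given.

We mark at most $Q+1$ vectors, each with a stage:

- for a base query with $\alpha>3C$, the minimizer on $s=0$ in the stage before any increase;
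- for a contingency query, the answer $x_k$, with the stage in which it is given;
- the $z$-part of the output, with the final stage.

Fix the owners and the coins of the method. Whether a given marked vector has stage $j$, and its value if so, are determined by $w_1,\dots,w_j$. Given these, each $w_i$ with $i>j$ is uniform on the unit sphere of their orthogonal complement.

Let $\mathcal G$ be the event that every marked vector of norm at most $R+3$ has $|z_i|<1/2$ for all $i$ greater than its stage. Chebyshev's inequality gives

$$\Pr(\mathcal G^c)\le\frac{4(Q+1)T(R+3)^2}{n-T},$$

which is at most $1/4$ for large $n$.

We check that on $\mathcal G$ all simulated answers are the true ones. This is clear for contingency queries in Family II, and it follows from step 4 for base queries with $\alpha\le3C$. Three cases remain.

*A contingency query in Family I, answered in stage $j$.* The queried block does not own $\ell_{j+1}$, by the rule for increasing the stage and because consecutive owners differ. Its deleted terms $\chi\ell_i$ therefore have $i\ge j+2$. They are nonnegative and vanish at the simulated answer. So this answer is a true minimizer, and every true minimizer is a simulated one. The lexicographic choices agree.

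*A base query in Family I.* The deleted $g_i$ vanish near the marked vector. By strong convexity, this vector is also the true minimizer on $s=0$, with the same value.

*A base query in Family II, raising the stage from $j$ to $j+1$.* The two objectives on $s=0$ are $2C$-strongly convex and differ by a $C$-Lipschitz function. Their minimizers are thus within distance $1/2$. The new minimizer has $|z_i|<1$ for $i>j$, so all terms with index at least $j+2$ vanish near it. It is again the true minimizer on $s=0$, with the same value.

By step 3, the method fails whenever $\mathcal G$ holds and the final stage is less than $T$.

**6. Counting the stages.** In Family II, the final stage is less than $T$ whenever $Q<T$.

In Family I, append cyclic queries after the method stops, so that all stages end. The answers in stage $j$ do not depend on $o(j+1)$. Given the past, each of the stages $1,\dots,T-1$ therefore takes at least $K/2$ queries with probability at least $1/2$.

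Reaching stage $T$ within $K(T-1)/8$ queries allows at most $(T-1)/4$ such long stages. By Hoeffding's inequality this has probability at most $e^{-(T-1)/8}$, which is below $1/4$ for $T\ge13$.

So the method fails with probability at least $1/2$ if $Q\le K(T-1)/8$ in Family I, or if $Q<T$ in Family II.

**7. Scaling.** Multiply the variables by $\delta/\delta'$ and the costs by $8\eta\delta/\delta'$. The tolerances become $(\eta,\delta)$, and the initial objective value is at most $\Delta$ provided that $8(A+5)/\delta'\le N$. This permits $T=\Theta(N)$ in Family I and $T=\Theta(N^2)$ in Family II. The larger of the two resulting bounds is $\Omega(KN+N^2)$. ∎

### A.7 Proof of Theorem 6(b)

**1. The instance.** Let $\sigma=4\eta/K$, $H=\Delta/(12\eta)$ and $\kappa=4\delta^2/H$. Draw $\zeta_1,\dots,\zeta_K$ independently and uniformly from $(H,2H)$.

Take $X_0=\mathbb R\times\{0\}$, $f_0=0$, and $f_k(x)=\sigma x$ for scalar $x$. Writing $u=(t,s)$, let $X_k\subset\mathbb R^3$ be the union of

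- the *ramps* $\{(x,t,0):x\ge\zeta_k,\ x+t\in3H+\kappa\mathbb Z\}$,
- the *floor* $\{(\zeta_k,t,0):t\in\mathbb R\}$,
- the two *outer lines* $\{(0,t,\pm2\delta):t\in\mathbb R\}$.

The start $x_0=0$, $(x_k,u_k)=(3H,0,0)$ is feasible and has objective value $\Delta$.

**2. Stationarity requires more than half of the floors.** The consensus tolerance excludes the outer lines. Let $y_{k,t}$ be the $t$-component of $y_k$.

Off the floor, all normals to $X_k$ are orthogonal to $(-1,1,0)$, so $y_{k,t}\le-\sigma+\sqrt2\|d_k\|$. On the floor, each limiting normal is orthogonal to $(-1,1,0)$ or to $(0,1,0)$, so $y_{k,t}\le\sqrt2\|d_k\|$.

Since $\sum_ky_{k,t}\ge-\|d_0\|$, an $(\eta,\delta)$-stationary point has at most $\sqrt2\eta/\sigma<K/2$ blocks off their floors.

**3. The solver.** The base solver is the projection onto $X_0$. For a contingency query with center $(c_t,c_s)$, penalty $\alpha$ and warm start $(x,t,s)$, answer as follows.

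- If $s\ne0$, return $(0,c_t,s)$.
- If $s=0$ and $\alpha\le\sigma/\kappa$, return $(0,c_t,2\delta)$ when $c_s\ge0$, and $(0,c_t,-2\delta)$ otherwise.
- In the remaining case put $t'=c_t+\sigma/\alpha$, and choose $x'\in(x-2\kappa,x-\kappa]$ with $x'+t'\in3H+\kappa\mathbb Z$. Return $(x',t',0)$ if $x'\ge2H$, and $(\zeta_k,c_t,0)$ if not.

Each answer is stationary, because the objective gradient is orthogonal to the line on which the answer was chosen. At a junction of a ramp and the floor, the required normal is a limit of normals to the floor.

In the first case, and for answers on the floor, the objective decreases by at least $\frac\alpha2(t-c_t)^2$. In the second case $\sigma H\ge4\alpha\delta^2$, so it decreases by at least $\frac\alpha2[(t-c_t)^2+4\delta^2]$. For an answer on a ramp, $\kappa>\sigma/\alpha$, so the decrease is at least

$$
\sigma\kappa-\frac{\sigma^2}{2\alpha}+\frac\alpha2(t-c_t)^2\ge\frac\alpha2\big[(t'-c_t)^2+(t-c_t)^2\big]\ge\frac\alpha4(t'-t)^2 .
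$$

The required quadratic decrease therefore holds in all cases.

**4. Counting the solves.** An answer on a ramp lowers the height $x$ by less than $2\kappa$. Hence the first

$$M=\lfloor H/(2\kappa)\rfloor=\lfloor N^2/1152\rfloor$$

answers of block $k$ do not depend on $\zeta_k$.

If block $k$ receives at most $M$ calls, the run coincides with the one in which $\zeta_k$ is replaced by $3H/2$. The output of that run is independent of $\zeta_k$, so almost surely it has $x_k\ne\zeta_k$.

When $Q\le KM/2$, at least half of the blocks receive at most $M$ calls. By step 2, the method then fails almost surely. ∎
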